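# On Convergence of the P-Algorithm for the Integrated Wiener Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvin and Žilinskas proved that their simplified P-algorithm, derived from the integrated Wiener process, converges for every continuous function on $[0,1]$ if its positive thresholds satisfy $\epsilon_n\to0$ and $n^{3/2}\epsilon_n\to\infty$. We prove this theorem with one chain of inequalities and the pigeonhole principle. The proof does not need the formulas for the next observation point or for the maximal criterion value. Under the same conditions on $\epsilon_n$, it also covers the algorithm that uses derivatives, for continuously differentiable functions. For nonincreasing thresholds and deterministic tie-breaking, we show that the simplified algorithm converges for all continuous functions if and only if $n^{3/2}\epsilon_n$ is unbounded.

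**Key words:** Global optimization, P-algorithm, Integrated Wiener process, Convergence

## 1. Introduction

The P-algorithm goes back to Kushner (1964) and was given an axiomatic basis by Žilinskas (1985). It evaluates the objective function where a statistical model makes an improvement of at least $\epsilon_n$ most probable. Small thresholds $\epsilon_n$ favor local search, so one asks how fast they may decrease without destroying global convergence. Calvin and Žilinskas (2001), cited below as CZ, studied this question for the integrated Wiener model on $[0,1]$. Their Theorem 5.1 states that a derivative-free form of the algorithm converges for every continuous function if $\epsilon_n\to0$ and $n^{3/2}\epsilon_n\to\infty$.

The proof in CZ is the only proof of this theorem known to us. It starts from explicit formulas for the best point of a subinterval and for the criterion value there. At the steps that create a new shortest subinterval, it bounds the parent interval in terms of its smaller child. It substitutes this bound into the criterion value and reduces the resulting expression in radicals. The final deduction of density is left to the reader.

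These calculations can be avoided by bounding the criterion before maximizing it. At every point, the criterion lies between two multiples of the $3/2$ power of the distance to the nearest observation. The upper bound at the chosen point and the lower bound at an arbitrary point then give density directly.

The ingredients have precedents. From CZ we keep the idea of examining steps at which a new observation falls close to an old one. Comparing the chosen point with an unvisited point is the device used by Gutmann (2001) for a radial basis function method, and by Vazquez and Bect (2010) for expected improvement. Kanagawa and Hennig (2019) bound the data-dependent factor of a quadrature criterion above and below to obtain a weak greedy rule. In geometric terms, our inequality describes the relaxed greedy packing of Pronzato and Zhigljavsky (2021), except that the relaxation factor tends to zero, whereas theirs is bounded away from zero. Our contribution is to apply these ideas to the unmaximized criterion. No result of these papers is used in the proofs.

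Section 2 defines the algorithm and Section 3 proves the theorem. Section 4, which the proof does not need, shows that the exponent $3/2$ is sharp. The Appendix checks that our definition agrees with the explicit formulas of CZ.

## 2. The P-Algorithm

Let $Y$ be a continuous function on $[0,1]$ with minimum $M$, and let $\epsilon_1,\epsilon_2,\dots$ be positive numbers. The search starts from $t_0=0$ and $t_1=1$. At step $n\geqslant1$, write the observation points $t_0,\dots,t_n$ in increasing order as $0=t_0^n<\dots<t_n^n=1$, and put $y_i^n=Y(t_i^n)$. A point of the $i$th subinterval has the form

$$t=t_{i-1}^n+rT,\qquad T=t_i^n-t_{i-1}^n,\qquad 0\leqslant r\leqslant1.$$

Suppose first that $Y$ is continuously differentiable and that the derivatives $x_i^n=Y'(t_i^n)$ are also observed. The integrated Wiener model assigns to $Y(t)$ a normal distribution with variance $(Tr(1-r))^3/3$ and mean

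$$\mu_n(t)=(1-w)\,y_{i-1}^n+w\,y_i^n+Tr(1-r)\left[(1-r)x_{i-1}^n-r\,x_i^n\right],\tag{2.1}$$

where $w=3r^2-2r^3\in[0,1]$. Put $M_n=\min_t\mu_n(t)$. The event $Y(t)<M_n-\epsilon_n$ is most probable where the criterion

$$Q_n(t)=\frac{\big(Tr(1-r)\big)^{3/2}}{\mu_n(t)-M_n+\epsilon_n}\tag{2.2}$$

is largest. The *exact algorithm* takes for $t_{n+1}$ any maximizer of $Q_n$ on $[0,1]$. The model serves only to motivate these definitions, and no probability is used below.

The *simplified algorithm* follows the same rule with the derivative term of (2.1) deleted, so it is defined for every continuous $Y$. In this case $\mu_n(t)$ is a weighted average of two observed values, $M_n=\min_i y_i^n$, and (2.2) is formula (3.3) of CZ.

In both cases $Q_n$ is continuous, vanishes at the observation points and is positive elsewhere. Thus a maximizer exists and is a new point. We say that the algorithm *converges* if $M_n\to M$.

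## 3. Convergence

The following is Theorem 5.1 of CZ.

**THEOREM 3.1.** *Suppose that $\epsilon_n>0$, $\epsilon_n\to0$ and $n^{3/2}\epsilon_n\to\infty$. For every continuous $Y$ on $[0,1]$, the observation points of the simplified algorithm are dense in $[0,1]$, and the algorithm converges.*

*Proof.* Let $d_n(t)=T\min(r,1-r)$ be the distance from $t$ to the nearest of $t_0,\dots,t_n$. Since $1/2\leqslant\max(r,1-r)\leqslant1$, the product $Tr(1-r)$ lies between $d_n(t)/2$ and $d_n(t)$. Since $M\leqslant M_n\leqslant\mu_n(t)\leqslant\max Y$, the denominator of (2.2) lies between $\epsilon_n$ and the constant $C=\max Y-M+\sup_k\epsilon_k$. As $t_{n+1}$ maximizes $Q_n$, every $t\in[0,1]$ satisfies

$$\frac{(d_n(t)/2)^{3/2}}{C}\;\leqslant\;Q_n(t)\;\leqslant\;Q_n(t_{n+1})\;\leqslant\;\frac{d_n(t_{n+1})^{3/2}}{\epsilon_n}.\tag{3.1}$$

For any $N\geqslant1$, two of the $N+1$ points $t_{N+1},\dots,t_{2N+1}$ are at most $1/N$ apart. If $t_{n+1}$ is the later of the two, then $N<n\leqslant2N$ and $d_n(t_{n+1})\leqslant1/N\leqslant2/n$. Hence for infinitely many $n$ the right side of (3.1) is at most $2^{3/2}/(n^{3/2}\epsilon_n)$, which tends to $0$. Along these $n$ we get $d_n(t)\to0$ for every $t$, so the observation points are dense. By continuity of $Y$, $M_n\to M$. ∎

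The only property of the denominator that we used is that it lies between $\epsilon_n$ and a constant. The proof therefore applies to the exact algorithm too, a case not covered by the theorem in CZ. Here it matters that $M_n$ is the minimum of (2.1), which may be below the best observed value.

**COROLLARY 3.2.** *Let $\{\epsilon_n\}$ be as in Theorem 3.1. For every continuously differentiable $Y$ on $[0,1]$, the observation points of the exact algorithm are dense in $[0,1]$, and the algorithm converges.*

*Proof.* Let $L=\max|Y'|$. The derivative term in (2.1) has absolute value at most $LT/4\leqslant L/4$. The denominator of (2.2) therefore lies between $\epsilon_n$ and $C+L/2$, and density follows as before. In particular, the length $h_n$ of the longest subinterval tends to $0$. Since $M-Lh_n/4\leqslant M_n\leqslant\min_i y_i^n$, we have $M_n\to M$. ∎

## 4. Decreasing Sequence $\epsilon_n$

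For monotone thresholds, the same inequality leads to a necessary and sufficient condition.

**THEOREM 4.1.** *Let $\{\epsilon_n\}$ be positive and nonincreasing, and let ties between maximizers be broken by a deterministic rule based on the observations made so far. The simplified algorithm converges for every continuous $Y$ on $[0,1]$ if and only if the sequence $n^{3/2}\epsilon_n$ is unbounded.*

*Proof.* Inequality (3.1) holds for any bounded positive sequence $\{\epsilon_n\}$. For $n\geqslant2$, two of $t_0,\dots,t_n$ are at most $1/n$ apart. They are not the pair $t_0,t_1$, so the later one is $t_{k+1}$ with $1\leqslant k<n$. Applying (3.1) at step $k$ and using $\epsilon_k\geqslant\epsilon_n$ gives

$$d_n(t)\leqslant d_k(t)\leqslant\frac2n\left(\frac{C}{\epsilon_n}\right)^{2/3},\qquad 0\leqslant t\leqslant1.$$

If $n^{3/2}\epsilon_n$ is unbounded, the right side tends to $0$ along a subsequence. The observation points are then dense, and the algorithm converges.

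Conversely, suppose that $n^{3/2}\epsilon_n\leqslant K$ for all $n$, so that also $\epsilon_n\leqslant K$. Put $H=2^{40}K$ and prescribe $Y(0)=Y(1/2)=Y(1)=H$. These values force $t_2=1/2$ and $t_3\in\{1/4,3/4\}$. By symmetry we may assume $t_3=1/4$. Extend $Y$ to a continuous function that vanishes on $[1/4,3/8]$, maps $[0,1/2]$ into $[0,H]$, and is negative somewhere in $(1/2,1)$.

We show by induction that no observation falls in $(1/2,1)$. Suppose that this holds for $t_0,\dots,t_n$, where $n\geqslant3$. Then $M_n=0$, and $Q_n\leqslant1/H$ on $[1/2,1]$. Let $z$ be the largest observation point in $[1/4,3/8]$.

If $z\geqslant5/16$, some subinterval of $[1/4,z]$ has length $T\geqslant1/(16n)$. On it $\mu_n=0$, so at its midpoint

$$Q_n\geqslant\frac{(64n)^{-3/2}}{\epsilon_n}\geqslant\frac{2^{-9}}{K}>\frac1H.$$

If $z<5/16$, the subinterval with left endpoint $z$ has length $T>1/16$. At its point with $r=2^{-20}$ we have $Tr(1-r)\geqslant2^{-25}$ and $\mu_n\leqslant3r^2H=3K$, so

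$$Q_n\geqslant\frac{2^{-75/2}}{4K}>\frac1H.$$

In either case $t_{n+1}\notin(1/2,1)$. Thus $M_n=0>M$ for all $n\geqslant3$, and the algorithm does not converge. ∎

## Appendix

CZ obtain the simplified algorithm by maximizing (2.2), and then restate it through interval values $\gamma_i^n$ and a division ratio $\tau_n$. For completeness we verify that the two descriptions agree. On the $i$th subinterval put

$$a=\sqrt{y_{i-1}^n-M_n+\epsilon_n},\qquad b=\sqrt{y_i^n-M_n+\epsilon_n}.$$

The denominator of (2.2) is $D=a^2+(3r^2-2r^3)(b^2-a^2)$, and for $0<r<1$,

$$\frac{d}{dr}\log Q_n=\frac{3(1-2r)}{2r(1-r)}-\frac{6r(1-r)(b^2-a^2)}{D}=\frac{3\left[(1-r)^2a^2-r^2b^2\right]}{2r(1-r)D}.$$

The unique maximizer is therefore $r=a/(a+b)$, which is their $\tau_n$. At this point $D=4a^2b^2/(a+b)^2$ and

$$Q_n=\tfrac14(\gamma_i^n)^{3/2},\qquad\text{where}\quad\gamma_i^n=T\,(ab)^{-1/3}(a+b)^{-2/3}$$

is their formula (3.4). Dividing a subinterval with the largest $\gamma_i^n$ at the ratio $\tau_n$ is thus the same as maximizing $Q_n$ on $[0,1]$.
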